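# Minimax rates for covariance adjustment of batch effects under a factor model

Claude

*Autonomous unpublished manuscript*

A batch effect that distorts inter-gene relationships can be corrected by multiplying the centered data of batch $i$ by $\Sigma^{*1/2}\Sigma_i^{-1/2}$, where $\Sigma^*$ is a pooled or reference covariance matrix. For $p$ genes, $q$ observed factors and $n$ arrays per batch, Lee, Dobbin and Ahn bounded the squared Frobenius error of a factor-model estimator of this matrix by $o_p(p^4q^5\log n/n)$. We obtain the rate $p\min\{1,(p+q^2)/n\}$ under their factor model and moment conditions, with $q<\min(p,n)$, and without their assumption on the estimated eigenvalues and eigenvectors. The rate holds in probability for their unthresholded estimator when $q+\log p$ is at most a small multiple of $n$. It holds in mean square, without this restriction, when the estimated residual variances are given a small fixed floor. If the factors have strength at least $\lambda$ and kurtosis at most $\kappa$, the rate is $p\min\{1,(p/\lambda+q\sqrt\kappa)/n\}$. We prove matching minimax lower bounds for $1\le\lambda\le p/q$ and $3\le\kappa\le3q^2$. These require a fixed number of batches, a sufficiently large constant in the moment conditions, and a target that gives batch $i$ at most half of its weight.

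**Keywords:** batch effect; factor model; high-dimensional covariance estimation; matrix square root; minimax rate

## 1. Introduction

Gene expression studies often merge arrays that were produced at different sites or times. Such batches may differ in the correlations among genes as well as in the means and variances of individual genes [1]. Gene-wise corrections, such as the empirical Bayes method of Johnson *et al.* [2], address the means and variances. Lee *et al.* [3] addressed the correlations by whitening each batch and then giving it a target covariance. They estimated the covariance matrices with the factor model of Fan *et al.* [4].

The main theorem of [3] states that the estimated adjustment matrix has squared Frobenius error $o_p(p^4q^5\log n/n)$. Under the same assumptions, the zero matrix has squared error $O(p)$. The stated rate is therefore smaller than this trivial one only when $n$ exceeds $p^3$. For comparison, the cancer data analyzed in [3] have 4364 genes and at most 286 arrays per batch. The theorem also uses an assumption that forces the estimated eigenvectors to be exact, as we explain in Section 3.

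Several later results concern related problems. Fan *et al.* [5] sharpened the covariance and precision matrix bounds of [4] under exponential-type tails and pervasive factors, and treated latent factors in [6]. Cai *et al.* [7] found optimal rates for sparse spiked covariance matrices and their principal subspaces. In domain adaptation, Sun *et al.* [8] used the same whitening and recoloring map with regularized sample covariances. Flamary *et al.* [9] bounded the error of a related map, the linear optimal transport map, for sub-Gaussian data with bounded covariance eigenvalues and $n\ge p$. These works do not give a rate for the adjustment matrix under the factor model, where the target can have eigenvalues of order $p$ that magnify the whitening error. We know of no improvement of the theorem in [3] and of no lower bound for this problem.

In this paper, we show that the minimax squared error under the remaining assumptions of [3] has order $p\min\{1,(p+q^2)/n\}$. We also determine how it depends on the strength and the kurtosis of the factors. The estimator of [3] attains these rates in probability when $q+\log p$ is small relative to $n$, and a floored version attains them for all $q<\min(p,n)$. The lower bounds assume a fixed number of batches, a sufficiently large moment constant, and weight at most one half on the adjusted batch. The main step of the upper bound is to estimate the whitening error and its magnification together, in a form that needs only four moments.

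Section 2 describes the estimator. Section 3 gives the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Covariance adjustment under a factor model

### 2.1. *The adjustment matrix*

Suppose that $K\ge2$ batches have covariance matrices $\Sigma_1,\dots,\Sigma_K$. Given nonrandom weights $w_k\ge0$ that sum to one, define
$$\Sigma^*=\sum_{k=1}^Kw_k\Sigma_k,\qquad T_i=\Sigma^{*1/2}\Sigma_i^{-1/2},$$
where square roots are symmetric and positive definite. If $y$ is an array from batch $i$, then $T_iy$ has covariance $\Sigma^*$. The matrix $T_i$ is denoted by $\mathbf A_i^{-1}$ in [3].

As in the theory of [3], every batch has $n$ arrays. The pooled target then corresponds to $w_k=1/K$, and a reference batch $k$ corresponds to $w_k=1$.

### 2.2. *Estimation based on observed factors*

We omit the batch index when only one batch is involved. The expression vector $y\in\mathbb R^p$ and the observed factors $x=(X_1,\dots,X_q)^{\mathrm T}$ satisfy
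$$y=Bx+e,\qquad \Sigma=B\Phi B^{\mathrm T}+D,\tag{1}$$
where $e=(\varepsilon_1,\dots,\varepsilon_p)^{\mathrm T}$, $\Phi=\operatorname{cov}(x)$ and $D=\operatorname{cov}(e\mid x)=\operatorname{diag}(d_1,\dots,d_p)$. All these quantities may vary among batches.

Let $Y$ and $X$ be the $p\times n$ and $q\times n$ data matrices. Put $\hat B=YX^{\mathrm T}(XX^{\mathrm T})^{-1}$, and let $\hat\Phi$ be the sample covariance of the factors, with divisor $n-1$. Let $\hat d_j$ be the average of the squared entries in row $j$ of $Y-\hat BX$. For a floor $\tau\ge0$, set
$$\hat D=\operatorname{diag}\{\max(\hat d_j,\tau)\},\qquad\hat\Sigma=\hat B\hat\Phi\hat B^{\mathrm T}+\hat D.$$
Computing $\hat\Sigma$ in each batch gives
$$\hat\Sigma^*=\sum_kw_k\hat\Sigma_k,\qquad\hat T_i(\tau)=\hat\Sigma^{*1/2}\hat\Sigma_i^{-1/2}.\tag{2}$$
The estimator in Theorem 1 of [3] is $\hat T_i(0)$.

## 3. Theoretical properties

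We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. Throughout, $1\le q<\min(p,n)$. Fix constants $0<\sigma\le1\le M$. The batches are independent, and each satisfies the following conditions.

(i) The $n$ observations are i.i.d. copies of $(y,x)$ from model (1). The vector $x$ has a density, $\mathrm E(e\mid x)=0$, and $\operatorname{cov}(e\mid x)=D$ is nonrandom and diagonal.

(ii) $\mathrm E\|y\|^2\le Mp$, $\max_\ell\mathrm EX_\ell^4\le M$, $\max_j\mathrm E\varepsilon_j^4\le M$, and $\Phi\succeq\sigma I$.

(iii) $D\succeq\sigma I$.

These are assumptions (i)–(iii) of [3], with the constants named. Assumption (iv) of [3] includes the requirement $\mathrm E(\hat u_j\hat u_j^{\mathrm T}\mid\hat\lambda_j)=u_ju_j^{\mathrm T}$, where $\hat u_j$ and $u_j$ are unit eigenvectors of $\hat\Sigma$ and $\Sigma$. This gives $\mathrm E(\hat u_j^{\mathrm T}u_j)^2=1$, so that $\hat u_j=\pm u_j$ almost surely. We use no part of that assumption.

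Define the *factor strength* of a batch as the larger of 1 and the $q$th largest eigenvalue of $B\Phi B^{\mathrm T}$. With $z=\Phi^{-1/2}(x-\mathrm Ex)$, define its *factor kurtosis* as $\sup_{\|u\|=1}\mathrm E(u^{\mathrm T}z)^4$. By (ii),
$$1\le\sup_{\|u\|=1}\mathrm E(u^{\mathrm T}z)^4\le\mathrm E\|z\|^4\le\sigma^{-2}q\sum_{\ell}\mathrm E(X_\ell-\mathrm EX_\ell)^4\le16M\sigma^{-2}q^2.\tag{3}$$

Let $\mathcal P$ be the set of distributions satisfying (i)–(iii). For $\lambda,\kappa\ge1$, let $\mathcal P(\lambda,\kappa)$ be the subset in which every batch has strength at least $\lambda$ and kurtosis at most $\kappa$. By (3), $\mathcal P=\mathcal P(1,16M\sigma^{-2}q^2)$, so the results below include the case in which only (i)–(iii) are assumed. Put
$$\psi=p\min\left\{1,\frac{p/\lambda+q\sqrt\kappa}{n}\right\}.\tag{4}$$

**Theorem 1 (Upper bound for the adjustment estimator)**
Let $\lambda,\kappa\ge1$. The following statements hold for every distribution in $\mathcal P(\lambda,\kappa)$, every choice of weights, and every batch $i$.

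(a) If $0<\tau\le\sigma$, then
$$\mathrm E\|\hat T_i(\tau)-T_i\|^2\le C\psi,$$
where $C$ depends only on $M$, $\sigma$ and $\tau$.

(b) There are $c_0,C>0$, depending only on $M$ and $\sigma$, such that if $q+\log p\le c_0n$, then
$$\mathrm P\{\|\hat T_i(0)-T_i\|^2>s\psi\}\le C/s+Ke^{-c_0n}\quad\text{for all }s>0.$$

(c) Parts (a) and (b) remain true when $p/\lambda$ in (4) is replaced by $q\|T_i\|_{\rm op}^2$.

The estimators do not use $\lambda$ or $\kappa$. The next theorem shows that even an estimator that knows these parameters cannot improve on (4).

**Theorem 2 (Minimax lower bound)**
Suppose that $M\ge120$, $w_i\le1/2$, $1\le\lambda\le p/q$ and $3\le\kappa\le3q^2$. There is an absolute constant $c>0$ such that every estimator $\tilde T$ based on the arrays and factors of all batches satisfies
$$\sup_{\mathcal P(\lambda,\kappa)}\mathrm P\{\|\tilde T-T_i\|^2\ge cK^{-2}\psi\}\ge\frac1{16}.$$

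The condition $w_i\le1/2$ covers the pooled target and any reference batch other than $i$. Some condition on $w_i$ is necessary, since $T_i=I$ when $w_i=1$. Up to constants, the ranges of $\lambda$ and $\kappa$ are all those permitted by (ii).

**Corollary 1**
Fix $K$, $\sigma$ and $M\ge120$, and let $w_i\le1/2$. For $\lambda$ and $\kappa$ as in Theorem 2, the minimax mean squared error over $\mathcal P(\lambda,\kappa)$ has order $\psi$. Under (i)–(iii) alone,
$$\inf_{\tilde T}\sup_{\mathcal P}\mathrm E\|\tilde T-T_i\|^2\asymp p\min\left\{1,\frac{p+q^2}{n}\right\}.$$
In particular, $T_i$ can be estimated consistently in Frobenius norm, uniformly over $\mathcal P$, if and only if $p(p+q^2)=o(n)$.

Table I lists some special cases.

**Table I.** Squared Frobenius error. Under the conditions of Corollary 1, the smaller of $p$ and each entry in the last four rows is the minimax rate.

| Conditions | Squared error |
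|---|---|
| (i)–(iv), bound in [3] | $o_p(p^4q^5\log n/n)$ |
| (i)–(iii) | $p(p+q^2)/n$ |
| (i)–(iii), bounded kurtosis | $p^2/n$ |
| (i)–(iii), bounded kurtosis, strength at least $\lambda$ | $p^2/(n\lambda)$ |
| (i)–(iii), bounded kurtosis, strength at least $p/q$ | $pq/n$ |

The proof in [3] invokes the growth condition $p^{3/2}q=o\{(n/\log n)^{1/2}\}$. This implies the condition in Theorem 1(b) for large $n$.

The bounds are also informative when $p$ is much larger than $n$. Since $\|T_i\|^2=\operatorname{tr}(\Sigma^*\Sigma_i^{-1})$ lies between $\sigma p/M$ and $Mp/\sigma$, the relative squared error has minimax order $\psi/p$ in the setting of Corollary 1. It tends to zero exactly when
$$n\lambda/p\to\infty\qquad\text{and}\qquad q\sqrt\kappa/n\to0.$$
For $\lambda=p/q$ and bounded kurtosis, it has order $q/n$ whatever the number of genes.

## 4. Discussion

The two terms in (4) have different sources. The quantity $p/(n\lambda)$ is the familiar squared error for a loading direction of strength $\lambda$; see [7] for the analogue in principal component analysis. A target with variance of order $p$ in that direction multiplies this error by $p$. Theorem 1(c) shows that this can happen only when the adjustment is large. If $\|T_i\|_{\rm op}$ and $\kappa$ are bounded, the error is $O(pq/n)$ even for arbitrarily weak factors. We do not claim minimax optimality over classes that constrain $\|T_i\|_{\rm op}$.

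The term $q\sqrt\kappa/n$ accounts for estimation of the factor covariance. Assumption (ii) bounds the fourth moment of each factor, but a linear combination of the factors can have kurtosis of order $q^2$. This produces the term $q^2$ in Corollary 1. By Theorem 2, robust estimation cannot remove it.

In applications, [3] uses averages of gene groups as factors. If $x=Ay$ for a fixed matrix $A$, then $Ae$ is a function of $x$ with conditional mean zero. Hence $Ae=0$, which is incompatible with (i) and (iii). Theorem 1 has an extension that allows such singular errors. Let $\operatorname{cov}(e\mid x)$ be any nonrandom matrix $\Psi\preceq MI$, let $D$ be its diagonal part, and keep the other assumptions. Then Theorem 1 holds with $\Sigma_k$ defined as the factor approximation $B\Phi B^{\mathrm T}+D$ of batch $k$. The only change in the proof is that $\Psi$ replaces $D$ in (A3).

Finally, our upper bounds, like the theorem in [3], concern the estimator before hard thresholding. The lower bound applies to every estimator, so thresholding can improve the worst-case order only under further assumptions, such as sparsity of $T_i$.

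## Appendix

In Lemmas 1–5, the distribution belongs to $\mathcal P(\lambda,\kappa)$ and $0<\tau\le\sigma$. The letter $C$ denotes constants depending only on $M$, $\sigma$ and $\tau$. Put $m=q\sqrt\kappa$. Within a batch, define
$$L=B\Phi^{1/2},\quad H=(\hat B-B)\Phi^{1/2},\quad S=\Phi^{-1/2}\hat\Phi\Phi^{-1/2},\quad\mathcal A=\{S\succeq I/2\}.$$
The matrix $S$ is invertible almost surely, because $x$ has a density and $n>q$. We have
$$\Sigma=LL^{\mathrm T}+D,\qquad\hat\Sigma=(L+H)S(L+H)^{\mathrm T}+\hat D.\tag{A1}$$
Also, $\|L\|^2\le\operatorname{tr}\Sigma\le Mp$ and $\sigma I\preceq D\preceq MI$.

**Lemma 1 (Sample covariance of the factors)**
For every nonrandom matrix $U$ with $q$ rows,
$$\mathrm E\|(S-I)U\|^2\le C\frac mn\|U\|^2.$$
Moreover, $\mathrm P(\mathcal A^c)\le Cm/n$.

**Lemma 2 (Regression errors)**
For nonrandom matrices $U$ and $V$ with $q$ and $p$ rows, respectively,
$$\mathrm E\|S^{1/2}H^{\mathrm T}V\|^2\le C\frac qn\|V\|^2,\qquad\mathrm E(\|HU\|^21_{\mathcal A})\le C\frac pn\|U\|^2,\qquad\mathrm E\|(\hat D-D)V\|^2\le C\frac qn\|V\|^2.$$

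**Lemma 3 (Smallest residual variance)**
There are $\tau_0\in(0,\sigma]$ and $c_0>0$, depending only on $M$ and $\sigma$, such that $q+\log p\le c_0n$ implies $\mathrm P(\min_j\hat d_j<\tau_0)\le e^{-c_0n}$.

**Lemma 4 (Square root of the target)**
$$\mathrm E\|\hat\Sigma^{*1/2}-\Sigma^{*1/2}\|^2\le Cp\min(1,m/n).$$

**Lemma 5 (Weighted error of the inverse square root)**
With $\gamma=\min(p/\lambda,\;q\|T_i\|_{\rm op}^2)$,
$$\mathrm E\|(\hat\Sigma_i^{-1/2}-\Sigma_i^{-1/2})\Sigma^{*1/2}\|^2\le Cp\min\{1,(\gamma+m)/n\}.$$

**Lemma 6 (Assouad's bound on a subset of the cube)**
Let $\Omega\subset\{-1,1\}^J$ contain at least three quarters of the cube, and let $\rho$ be the Hamming distance. Suppose that distributions $\mathrm P_\omega$ and matrices $T_\omega$, $\omega\in\Omega$, satisfy
$$\|T_\omega-T_{\omega'}\|^2\ge a\,\rho(\omega,\omega')\quad\text{for all }\omega,\omega'\in\Omega.$$
Suppose also that the Kullback–Leibler divergence $\mathrm{KL}(\mathrm P_\omega,\mathrm P_{\omega'})$ is at most $1/2$ whenever $\rho(\omega,\omega')=1$. Then every estimator $\tilde T$ satisfies
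$$\max_{\omega\in\Omega}\mathrm P_\omega\{\|\tilde T-T_\omega\|^2\ge aJ/64\}\ge1/16.$$

Lemma 5 is the main step of the upper bound. Its proof makes each sampling error act on a nonrandom matrix, so no operator norm bound for $\hat\Sigma-\Sigma$ is needed. The other lemmas adapt established tools. The lower tail in Lemma 1 follows the PAC-Bayesian argument of Oliveira [10], with the smoothing variance chosen from both the directional and the radial fourth moments; compare [11]. Lemma 3 uses the small-ball method of Koltchinskii and Mendelson [12]. Lemma 4 rests on an inequality of Araki and Yamagami [13], and Lemma 6 is a variant of Assouad's lemma [14].

*Proof of Lemma 1.*
Let $\kappa_0\le\kappa$ be the kurtosis of the batch, let $\nu=\mathrm E\|z\|^4$, and put $m_0=(\nu\kappa_0)^{1/2}$. By (3) and $\nu\ge q^2$,
$$\max(q,\kappa_0)\le m_0\le Cm.$$
For fixed $u$, the vector $Su$ is a U-statistic with mean $u$ and kernel $\frac12(z_1-z_2)(z_1-z_2)^{\mathrm T}u$. By the Cauchy–Schwarz inequality, the expected squared norm of the kernel is at most $4m_0\|u\|^2$. The variance of a U-statistic of order two is at most $2/n$ times that of its kernel [15]. Thus $\mathrm E\|(S-I)u\|^2\le8m_0\|u\|^2/n$. Summing over the columns of $U$ gives the first claim.

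For the second claim we may assume $n\ge640m_0$, since otherwise it is trivial. We use [10, Proposition 3.1] in the following form. If $F(\theta)$ is a random polynomial on $\mathbb R^q$ with $\mathrm Ee^{F(\theta)}\le1$ for all $\theta$, and $\beta,\eta>0$, then with probability at least $1-e^{-\eta}$,
$$\int F\,dN(u,\beta^{-1}I)\le\beta/2+\eta\quad\text{for all unit vectors }u.$$
Let $S_0=n^{-1}\sum_tz_tz_t^{\mathrm T}$. For $a>0$, take
$$F(\theta)=na\left\{\|\theta\|^2-\theta^{\mathrm T}S_0\theta-\frac a2\mathrm E(\theta^{\mathrm T}z)^4\right\}.$$
The hypothesis follows from independence and the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$. With $\beta=(\nu/\kappa_0)^{1/2}$, the Gaussian average of $\mathrm E(\theta^{\mathrm T}z)^4$ is
$$\mathrm E\{(u^{\mathrm T}z)^4+6\beta^{-1}(u^{\mathrm T}z)^2\|z\|^2+3\beta^{-2}\|z\|^4\}\le10\kappa_0.$$
Consequently, with probability at least $1-e^{-\eta}$, all unit vectors $u$ satisfy
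$$1-u^{\mathrm T}S_0u\le\frac{\operatorname{tr}S_0-q}{\beta}+5a\kappa_0+\frac{\beta}{2na}+\frac{\eta}{na}.\tag{A2}$$

Choose $a=1/(80\kappa_0)$ and $\eta=n/(1280\kappa_0)$. Each of the last three terms in (A2) is then at most $1/16$. By Chebyshev's inequality, the first term exceeds $1/16$ with probability at most $256\nu/(n\beta^2)=256\kappa_0/n$. As $e^{-\eta}\le1/\eta$, we have $S_0\succeq\frac34I$ outside an event of probability at most $1536\kappa_0/n$.

Finally, $S\succeq S_0-\bar z\bar z^{\mathrm T}$, where $\bar z$ is the sample mean, and $\mathrm P(\|\bar z\|^2>1/4)\le4q/n$. The second claim follows. □

*Proof of Lemma 2.*
Let $N=Y-BX$ and $W=X^{\mathrm T}(XX^{\mathrm T})^{-1}\Phi^{1/2}$, so that $H=NW$. Since $XX^{\mathrm T}\succeq(n-1)\hat\Phi$,
$$W^{\mathrm T}W\preceq S^{-1}/(n-1).$$
Given $X$, the columns of $N$ are independent and centered, with covariance $D$. Hence, for any matrix $W_0$ with $n$ rows that is a function of $X$,
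$$\mathrm E(\|V^{\mathrm T}NW_0\|^2\mid X)=\operatorname{tr}(V^{\mathrm T}DV)\|W_0\|^2\le M\|V\|^2\|W_0\|^2.\tag{A3}$$
The first bound follows by taking $W_0=WS^{1/2}$, for which $\|W_0\|^2\le q/(n-1)$. The second follows by taking $V=I_p$ and $W_0=WU1_{\mathcal A}$, for which $\|W_0\|^2\le2\|U\|^2/(n-1)$.

For the third, let $\Pi=X^{\mathrm T}(XX^{\mathrm T})^{-1}X$, and let $\epsilon^{\mathrm T}$ be row $j$ of $N$. Then $\hat d_j=(\|\epsilon\|^2-\epsilon^{\mathrm T}\Pi\epsilon)/n$. As $\Pi$ is a projection of rank $q$,
$$\mathrm E\{(\epsilon^{\mathrm T}\Pi\epsilon)^2\mid X\}=\sum_t\Pi_{tt}^2\{\mathrm E(\epsilon_t^4\mid X)-3d_j^2\}+d_j^2(q^2+2q).$$
Since $d_j^2\le M$, the expectation of this quantity is at most $Mn+3Mq^2$. Therefore
$$\mathrm E(\hat d_j-d_j)^2\le\frac{2M}n+\frac{2(Mn+3Mq^2)}{n^2}\le\frac{10Mq}n.$$
Flooring at $\tau\le d_j$ cannot increase the error. Multiply by the squared norm of row $j$ of $V$ and sum over $j$. □

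*Proof of Lemma 3.*
Fix $j$. By Markov's inequality, $\mathrm E(\varepsilon_j^4\mid x)\le2M$ with probability at least $1/2$. For such $x$ and any $b\in\mathbb R^q$, the variable $\xi=\varepsilon_j-b^{\mathrm T}x$ satisfies
$$\mathrm E(\xi^2\mid x)=d_j+(b^{\mathrm T}x)^2,\qquad\mathrm E(\xi^4\mid x)\le16M+8(b^{\mathrm T}x)^4\le16M\sigma^{-2}\{\mathrm E(\xi^2\mid x)\}^2.$$
The Paley–Zygmund inequality, applied conditionally to $\xi^2$, gives
$$\mathrm P\{(\varepsilon_j-b^{\mathrm T}x)^2\ge\sigma/2\}\ge\alpha:=\sigma^2/(128M)\quad\text{for all }b.$$

These events are unions of two half-spaces in $\mathbb R^{q+1}$, so they form a class of VC dimension $O(q)$. For a class of VC dimension $v$, the expected largest difference between empirical and true probabilities is at most an absolute constant times $(v/n)^{1/2}$ [16, Theorem 8.3.23]. Here this is at most $\alpha/4$ when $c_0$ is small enough. By the bounded differences inequality, all the empirical probabilities are then at least $\alpha/2$, except with probability $e^{-n\alpha^2/8}$. In that case,
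$$\hat d_j=\min_b\frac1n\sum_t(\varepsilon_{jt}-b^{\mathrm T}x_t)^2\ge\alpha\sigma/4=:\tau_0.$$
A union bound over $j$, with $c_0\le\alpha^2/16$, completes the proof. □

*Proof of Lemma 4.*
The inequality of [13] states that, for matrices of the same size,
$$\|(\hat F\hat F^{\mathrm T})^{1/2}-(FF^{\mathrm T})^{1/2}\|^2\le2\|\hat F-F\|^2.$$
The rectangular case follows from the square case by padding with zeros. Form $F$ by placing the blocks $w_k^{1/2}[L_k,\,D_k^{1/2}]$ side by side. Form $\hat F$ in the same way from $w_k^{1/2}[(L_k+H_k)S_k^{1/2},\,\hat D_k^{1/2}]$. By (A1), $FF^{\mathrm T}=\Sigma^*$ and $\hat F\hat F^{\mathrm T}=\hat\Sigma^*$. Since $(S^{1/2}-I)^2\preceq(S-I)^2$,
$$\|\hat F-F\|^2\le\sum_kw_k\left\{2\|(S_k-I)L_k^{\mathrm T}\|^2+2\|S_k^{1/2}H_k^{\mathrm T}\|^2+\sigma^{-1}\|\hat D_k-D_k\|^2\right\}.$$
By Lemmas 1 and 2, the expectation is at most $Cpm/n$.

We also have $\|\hat\Sigma^{*1/2}-\Sigma^{*1/2}\|^2\le\operatorname{tr}\hat\Sigma^*+\operatorname{tr}\Sigma^*$. In each batch,
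$$\operatorname{tr}\hat\Sigma\le\frac{\|Y\Pi\|^2}{n-1}+\frac{\|Y(I-\Pi)\|^2}{n}+p\tau\le\frac{\|Y\|^2}{n-1}+p.$$
Taking expectations gives the bound $Cp$. □

*Proof of Lemma 5.*
Omit the index $i$ and write $G=\Sigma^{*1/2}$, so that $\|G\|^2\le Mp$. Both $\hat\Sigma^{-1/2}$ and $\Sigma^{-1/2}$ lie between $0$ and $\tau^{-1/2}I$. Thus
$$\|(\hat\Sigma^{-1/2}-\Sigma^{-1/2})G\|^2\le Mp/\tau.\tag{A4}$$
This gives the bound $Cp$. With Lemma 1, it also shows that $\mathcal A^c$ contributes at most $Cpm/n$ to the expectation. It remains to treat $\mathcal A$.

For $t\ge0$, put $R_t=(\Sigma+t^2I)^{-1}$, $\hat R_t=(\hat\Sigma+t^2I)^{-1}$ and $h_t=(\tau+t^2)^{-1}$. The standard formula $v^{-1/2}=(2/\pi)\int_0^\infty(v+t^2)^{-1}dt$ yields
$$(\hat\Sigma^{-1/2}-\Sigma^{-1/2})G=-\frac2\pi\int_0^\infty\hat R_t(\hat\Sigma-\Sigma)R_tG\,dt.\tag{A5}$$
Write $\tilde L=L+H$. By (A1),
$$\hat\Sigma-\Sigma=\tilde L(S-I)L^{\mathrm T}+\tilde LSH^{\mathrm T}+HL^{\mathrm T}+(\hat D-D).$$
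The integrand in (A5) is therefore $\mathcal H_1+\mathcal H_2+\mathcal H_3+\mathcal H_4$, where $U_t=L^{\mathrm T}R_tG$ and
$$\begin{aligned}
\mathcal H_1&=(\hat R_t\tilde L)(S-I)U_t,&\qquad\mathcal H_2&=(\hat R_t\tilde LS^{1/2})S^{1/2}H^{\mathrm T}R_tG,\\
\mathcal H_3&=\hat R_tHU_t,&\mathcal H_4&=\hat R_t(\hat D-D)R_tG.
\end{aligned}$$
The matrices $U_t$ and $R_tG$ are nonrandom.

We first bound the left factors. Both resolvents have operator norm at most $h_t$. Since $\tilde LS\tilde L^{\mathrm T}\preceq\hat R_t^{-1}$, we have $\hat R_t\tilde LS\tilde L^{\mathrm T}\hat R_t\preceq\hat R_t$. Hence
$$\|\hat R_t\tilde LS^{1/2}\|_{\rm op}^2\le h_t,\qquad\|\hat R_t\tilde L\|_{\rm op}^2\le2h_t\ \text{ on }\mathcal A.\tag{A6}$$

Next, we claim that
$$\|U_t\|^2\le Mph_t\qquad\text{and}\qquad\|U_t\|^2\le C\gamma.\tag{A7}$$
The argument for (A6) gives $\|L^{\mathrm T}R_t\|_{\rm op}^2\le h_t$. This proves the first inequality, and it gives $\|U_t\|^2\le Cp/\lambda$ when $\lambda=1$.

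If $\lambda>1$, then $L^{\mathrm T}L\succeq\lambda I$. Put $D_t=D+t^2I$ and $L_t=D_t^{-1/2}L$. Then
$$L^{\mathrm T}R_t=(I+L_t^{\mathrm T}L_t)^{-1}L_t^{\mathrm T}D_t^{-1/2},\qquad L_t^{\mathrm T}L_t\succeq\frac{\lambda}{M+t^2}I.$$
Applying $v/(1+v^2)\le1/v$ to the singular values of $L_t$ gives
$$\|L^{\mathrm T}R_t\|_{\rm op}^2\le\frac{M+t^2}{\lambda(\sigma+t^2)}\le\frac M{\sigma\lambda}.$$
Thus $\|U_t\|^2\le Cp/\lambda$ in this case as well.

Finally, $\Sigma^*\preceq\|T_i\|_{\rm op}^2\Sigma$, $R_t\Sigma R_t\preceq R_t$ and $L^{\mathrm T}R_tL\preceq I_q$. These give
$$\|U_t\|^2=\operatorname{tr}(L^{\mathrm T}R_t\Sigma^*R_tL)\le q\|T_i\|_{\rm op}^2,$$
which completes the proof of (A7).

Lemmas 1 and 2, together with (A6), (A7) and $\|R_tG\|^2\le Mph_t^2$, now give
$$\begin{aligned}
\mathrm E(\|\mathcal H_1\|^21_{\mathcal A})&\le Ch_t^2\,pm/n,&\qquad\mathrm E\|\mathcal H_2\|^2&\le Ch_t^3\,pq/n,\\
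\mathrm E(\|\mathcal H_3\|^21_{\mathcal A})&\le Ch_t^2\,p\gamma/n,&\mathrm E\|\mathcal H_4\|^2&\le Ch_t^4\,pq/n.
\end{aligned}$$
Apply Minkowski's integral inequality to (A5), and use $h_t\le1/\tau$ and $q\le m$. We obtain
$$\left[\mathrm E\{\|(\hat\Sigma^{-1/2}-\Sigma^{-1/2})G\|^21_{\mathcal A}\}\right]^{1/2}\le C\left\{\frac{p(\gamma+m)}n\right\}^{1/2}\int_0^\infty h_t\,dt.$$
The integral equals $\pi/(2\sqrt\tau)$, and the lemma follows. □

*Proof of Lemma 6.*
Let $\hat\omega$ minimize $\|\tilde T-T_\omega\|$ over $\Omega$. The triangle inequality gives $\|\tilde T-T_\omega\|^2\ge a\rho(\hat\omega,\omega)/4$.

For each coordinate $j$, at least $2^{J-2}$ of the $2^{J-1}$ pairs that differ only at $j$ have both members in $\Omega$. For such a pair, Pinsker's inequality bounds the total variation distance by $1/2$, so
$$\mathrm P_\omega(\hat\omega_j\ne\omega_j)+\mathrm P_{\omega'}(\hat\omega_j\ne\omega'_j)\ge1/2.$$
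Summing over pairs and coordinates shows that $\mathrm E_\omega\rho(\hat\omega,\omega)\ge J/8$ for some $\omega\in\Omega$. Since $\rho\le J$, this $\omega$ satisfies $\mathrm P_\omega\{\rho(\hat\omega,\omega)\ge J/16\}\ge1/16$. □

*Proof of Theorem 1.*
For $\tau>0$, write
$$\hat T_i(\tau)-T_i=(\hat\Sigma^{*1/2}-\Sigma^{*1/2})\hat\Sigma_i^{-1/2}+\Sigma^{*1/2}(\hat\Sigma_i^{-1/2}-\Sigma_i^{-1/2}).$$
Since $\|\hat\Sigma_i^{-1/2}\|_{\rm op}^2\le1/\tau$, Lemmas 4 and 5 give
$$\mathrm E\|\hat T_i(\tau)-T_i\|^2\le Cp\min\{1,(\gamma+m)/n\}.$$
This proves (a). Under the condition in (b), Lemma 3 shows that $\hat T_i(0)=\hat T_i(\tau_0)$ except with probability $Ke^{-c_0n}$. Markov's inequality then proves (b). Part (c) follows in the same way from $\gamma\le q\|T_i\|_{\rm op}^2$. □

*Proof of Theorem 2.*
We apply Lemma 6 to two families, one for each term in (4). In both, $e\sim N(0,I_p)$ is independent of $x$ in every batch. We write $T_\omega$ for the value of $T_i$ under $\mathrm P_\omega$, and $f_1,\dots,f_p$ for the coordinate vectors of $\mathbb R^p$. The letter $c$ denotes positive absolute constants.

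*Step 1: the kurtosis term.* Put $s=(\kappa/3)^{1/2}\in[1,q]$ and $r=\lceil q/s\rceil$, so that $q/s\le r\le\min(q,2q/s)$. Divide the $q$ factors into $r$ groups, each of size at least $q/(2r)$. Let the columns of the $q\times r$ matrix $Q_1$ be the normalized indicators of these groups, and complete it to an orthogonal matrix $[Q_1,Q_2]$. Each row of $Q_1$ has squared norm at most $2r/q\le4/s$.

Let $J=r(r+1)/2$, and identify $\omega\in\{-1,1\}^J$ with a symmetric $r\times r$ sign matrix $\Delta_\omega$. There is an absolute constant $C_1$ such that at least three quarters of these matrices satisfy $\|\Delta_\omega\|_{\rm op}\le C_1\sqrt r$ [16, Corollary 4.4.8]. Let $\Omega$ be this set, and define
$$\Gamma_\omega=I_r+\delta\Delta_\omega,\qquad\delta=\min\left\{\frac1{2C_1\sqrt r},\frac{s}{6\sqrt n}\right\}.$$
The eigenvalues of $\Gamma_\omega$ lie in $[1/2,3/2]$ for $\omega\in\Omega$.

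Choose $k\ne i$ with $w_k\ge1/(2K)$. In batch $k$, let
$$x=g+s\xi Q_1\zeta,$$
where $g\sim N(0,I_q)$, $\xi\sim\operatorname{Bernoulli}(s^{-2})$ and $\zeta\sim N(0,\Gamma_\omega)$ are independent. Let $B_k$ consist of the row blocks $(p/r)^{1/2}Q_1^{\mathrm T}$, $\lambda^{1/2}Q_2^{\mathrm T}$ and $0$. Then
$$\Sigma_k=I_p+\operatorname{diag}\{(p/r)(I_r+\Gamma_\omega),\ \lambda I_{q-r},\ 0\}.$$
In every other batch, take $x\sim N(0,I_q)$ and $B=\lambda^{1/2}[f_{p-q+1},\dots,f_p]$.

We check that these distributions lie in $\mathcal P(\lambda,\kappa)$. In each batch, $x$ has a density, $\Phi\succeq I$ and $\mathrm E\|y\|^2\le5p$. The strength is at least $\lambda$, because $p/r\ge p/q\ge\lambda$. The Gaussian batches have kurtosis 3. In batch $k$, let $u$ be a unit vector and put $v=u^{\mathrm T}Q_1\Gamma_\omega Q_1^{\mathrm T}u$. Then $\operatorname{var}(u^{\mathrm T}x)=1+v$ and
$$\mathrm E(u^{\mathrm T}x)^4=3(1+2v+s^2v^2)\le\kappa(1+v)^2.$$
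If $u$ is a coordinate vector, then $v\le\min(3/2,6/s)$. Hence $\mathrm EX_\ell^4\le3(1+3+36)=120\le M$.

Next we bound the divergence. For $\Gamma,\Gamma'\succeq I/2$, the sum of the two Kullback–Leibler divergences between $N(0,\Gamma)$ and $N(0,\Gamma')$ is
$$\tfrac12\operatorname{tr}\{\Gamma'^{-1}(\Gamma-\Gamma')\Gamma^{-1}(\Gamma-\Gamma')\}\le2\|\Gamma-\Gamma'\|^2.$$
An observation in batch $k$ is a fixed function of $(g,e,\xi,\xi\zeta)$, and the other batches do not depend on $\omega$. When $\rho(\omega,\omega')=1$, we have $\|\Gamma_\omega-\Gamma_{\omega'}\|^2\le8\delta^2$. The data processing inequality therefore gives
$$\mathrm{KL}(\mathrm P_\omega,\mathrm P_{\omega'})\le16ns^{-2}\delta^2\le1/2.$$

It remains to separate the matrices $T_\omega$. The matrix $\Sigma_i$ is diagonal and does not depend on $\omega$. Its first $r$ diagonal entries are at most 3: they equal 1 if $p\ge2q$, and otherwise $\lambda\le p/q<2$. The matrix $\Sigma^*$ is block diagonal, and its leading $r\times r$ block has operator norm at most $7p/(2r)$. Let $G_\omega$ be the square root of this block. The identity $G^2-G'^2=G(G-G')+(G-G')G'$ gives
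$$w_k^2(p/r)^2\|\Gamma_\omega-\Gamma_{\omega'}\|^2\le(14p/r)\|G_\omega-G_{\omega'}\|^2.$$
Since $\|\Gamma_\omega-\Gamma_{\omega'}\|^2\ge4\delta^2\rho(\omega,\omega')$,
$$\|T_\omega-T_{\omega'}\|^2\ge\tfrac13\|G_\omega-G_{\omega'}\|^2\ge\frac{2w_k^2p\delta^2}{21r}\rho(\omega,\omega').$$
Because $J\ge r^2/2$ and $rs^2\ge qs$, Lemma 6 applies with
$$aJ\ge\frac{w_k^2p\,r\delta^2}{21}\ge cK^{-2}p\min\left(1,\frac{q\sqrt\kappa}n\right).\tag{A8}$$
If $p<2q$, then $p/\lambda\le2q\sqrt\kappa$, and (A8) proves the theorem.

*Step 2: the strength term.* Suppose now that $p\ge2q$. Put $J=p-q\ge p/2$ and $\Omega=\{-1,1\}^J$. Choose $\theta\in(0,\pi/4]$ with $\sin^2\theta=\min\{1/2,\,J/(4n\lambda)\}$, and define
$$v_\omega=J^{-1/2}\sum_{j=1}^J\omega_jf_{q+j},\qquad u_\omega=f_1\cos\theta+v_\omega\sin\theta.$$
Take $x\sim N(0,I_q)$ in every batch, and let
$$B_i=\sqrt\lambda\,[u_\omega,f_2,\dots,f_q],\qquad B_k=[\sqrt{8p}\,f_1,\sqrt\lambda f_2,\dots,\sqrt\lambda f_q]\quad(k\ne i).$$
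Each batch has strength at least $\lambda$, kurtosis 3 and $\mathrm E\|y\|^2\le10p$. These distributions therefore lie in $\mathcal P(\lambda,\kappa)$. When $\rho(\omega,\omega')=1$,
$$\mathrm{KL}(\mathrm P_\omega,\mathrm P_{\omega'})=\frac{n\lambda}2\|u_\omega-u_{\omega'}\|^2=\frac{2n\lambda\sin^2\theta}J\le\frac12.$$

The plane with orthonormal basis $(f_1,v_\omega)$ is invariant under both $\Sigma_i$ and $\Sigma^*$. Let $u=(\cos\theta,\sin\theta)^{\mathrm T}$. In this basis, $\Sigma_i^{-1/2}$ acts as $I_2-\alpha uu^{\mathrm T}$, where $\alpha=1-(1+\lambda)^{-1/2}\ge1/4$. The matrix $\Sigma^{*1/2}$ acts as
$$G=\{I_2+w_i\lambda uu^{\mathrm T}+8(1-w_i)p\operatorname{diag}(1,0)\}^{1/2}.$$
Neither of these $2\times2$ matrices depends on $\omega$.

Monotonicity of the matrix square root and $w_i\le1/2$ give $G_{11}\ge2\sqrt p$. Also, $G_{12}(G_{11}+G_{22})=w_i\lambda\sin\theta\cos\theta$ and $\lambda\le p$. It follows that
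$$0\le G_{12}\le\tfrac14\sqrt p\,\sin\theta\cos\theta.$$
The $(1,2)$ entry $b$ of $G(I_2-\alpha uu^{\mathrm T})$ thus satisfies
$$b=G_{12}-\alpha\sin\theta\,(G_{11}\cos\theta+G_{12}\sin\theta)\le-\tfrac14\sqrt p\,\sin\theta\cos\theta.$$
The first row of $T_\omega$ is $b_0f_1^{\mathrm T}+bv_\omega^{\mathrm T}$, where $b_0$ and $b$ do not depend on $\omega$. Since $\cos^2\theta\ge1/2$,
$$\|T_\omega-T_{\omega'}\|^2\ge b^2\|v_\omega-v_{\omega'}\|^2\ge\frac{p\sin^2\theta}{8J}\rho(\omega,\omega').$$
Lemma 6 applies with
$$aJ=\frac{p\sin^2\theta}8\ge\frac p{64}\min\left(1,\frac p{n\lambda}\right).\tag{A9}$$
The larger of the lower bounds in (A8) and (A9) is at least $cK^{-2}\psi$. Using the corresponding family proves the theorem. □

*Proof of Corollary 1.*
Theorem 1(a) with $\tau=\sigma$ and Theorem 2 give the order $\psi$ over $\mathcal P(\lambda,\kappa)$. For $\mathcal P$, apply Theorem 1(a) with $(\lambda,\kappa)=(1,16M\sigma^{-2}q^2)$, and apply Theorem 2 to the subset $\mathcal P(1,3q^2)$. The resulting rate tends to zero if and only if $p(p+q^2)=o(n)$. Because Theorem 2 is a bound in probability, this condition is necessary for uniform consistency in probability as well as in mean square. □
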